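# The Rate–Distortion Function of Distributed Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unit vector in $\mathbb R^d$ held by one machine can be described with squared error $D$ in $\frac d2\log_2\frac1D+o(d)$ bits. In distributed learning, no machine holds the vector of interest: it is the solution of an optimization problem whose data are split among $n$ clients. We determine the exact rate–distortion function of this vector, in the worst case over smooth strongly convex losses with condition number $\kappa$ and for arbitrary interactive protocols. At every distortion level, the primal–dual solution costs

$$\Gamma=\frac12\left(n+\sqrt{n^2+(n-1)\frac{(\kappa-1)^2}{\kappa}}\right)$$

times as many bits as a single known vector. A strong converse holds. The optimal rate is approached by a simple proximal scheme whose messages are compressed at very high distortion. We also prove that high distortion is necessary: a protocol can approach the optimal rate only if its number of bits per coordinate per message tends to zero.

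## I. Introduction

Federated learning systems save bandwidth by compressing the vectors that clients send. The usual abstraction is the $\delta$-compressor, a random map with $\mathbb E\|\mathcal Q(v)-v\|^2\le(1-\delta)\|v\|^2$. Zhu, Ghosh and Mazumdar [1] studied the cost of one such message when $\delta$ is small, and found it to be of order $d\delta$ bits. Coarser messages lead to more iterations, so the cost of one message does not determine the cost of training. This leaves two questions. How many bits does the whole optimization require? Is the high distortion regime the right one in which to spend them?

We answer both questions for smooth strongly convex losses. Fix $n\ge2$ and $0<\mu<L$, and put $\kappa=L/\mu$. Client $i$ holds a $\mu$-strongly convex function $f_i:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient. Let $x^*$ minimize $\frac1n\sum_if_i$. The *primal–dual solution* is

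$$w^*=\left(x^*,\ \frac{\nabla f_1(x^*)}{\sqrt{n\mu L}},\ \dots,\ \frac{\nabla f_n(x^*)}{\sqrt{n\mu L}}\right).$$

Its norm accounts for the distance to the optimum and for the heterogeneity of the clients. We normalize so that $\|w^*\|\le1$.

**Definition 1 (Protocol).** In a $B$-bit protocol, the clients write at most $B$ bits on a public board. Shared randomness is allowed. The transcript and the randomness determine who writes next, when to stop, and the final output. Each bit is an arbitrary measurable function of the writer's loss, the transcript and the randomness. A *message* is a maximal run of bits written by one client.

Equivalently, we count the bits sent to a server and let the server broadcast for free. Local computation and interaction are unrestricted.

**Definition 2 (Bit cost).** For $0<D<1$, let $B_d(D)$ be the least $B$ for which some $B$-bit protocol outputs $\hat w$ with $\mathbb E\|\hat w-w^*\|^2\le D$ on every instance with $\|w^*\|\le1$. Define $B^x_d(D)$ in the same way, requiring only $\mathbb E\|\hat x-x^*\|^2\le D$.

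Throughout, $n,\mu,L,D$ are fixed and $d\to\infty$.

### A. Our contributions

We prove that $B_d(D)/d$ converges to $\frac\Gamma2\log_2\frac1D$ for all $n$, $\kappa$ and $D$. This covers high accuracy as well as the range $D=1-\delta$ with $\delta$ small.

*a) A sharp lower bound for all protocols.* In Section III-B we show that, below this rate, every protocol fails with probability tending to one on a family of random quadratics. The proof reduces an arbitrary protocol to a deterministic recursion in $n$ variables.

*b) An optimal and simple scheme.* In Section III-C, a random client takes one proximal step, rotates the update, and sends the position and sign of the largest entry in each block. The rate of this scheme tends to the lower bound as the blocks grow.

*c) High distortion is necessary.* In Section IV we show that every fixed number of messages is strictly suboptimal, and we bound the penalty from below.

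Table I compares these results with earlier ones.

**Table I.** Total number of bits. The earlier bounds are for small $D$ and small variants of our model.

| Clients | Earlier lower bound, all protocols | Earlier scheme | Exact value, up to $o(d)$ |
|---|---|---|---|
| $2$ | $\Omega(d\log\frac1D)$ [2] | $\tilde O(\sqrt\kappa\,d\log\frac1D)$ [4], [5] | $\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}\,d\log_2\frac1D$ |
| $n$ | $\Omega(nd\log\frac1D)$ [3] | $\tilde O((n+\sqrt{n\kappa})\,d\log\frac1D)$ [4], [5] | $\frac\Gamma2\,d\log_2\frac1D$ |

## II. Related Work

### A. Communication cost of optimization

Tsitsiklis and Luo [2] introduced the bit complexity of convex optimization. Alistarh and Korhonen [3] proved a lower bound for $n$ machines with point-to-point links. They listed as open both the dependence on $\kappa$ and the exact complexity in the broadcast model. Bit bounds for linear systems and regression appear in [8], [9].

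Lower bounds that grow like $\sqrt\kappa$ are known for oracle algorithms [7] and under span restrictions [4], [6]. The closest is that of He, Huang and Yuan [4]. They determine, up to logarithmic factors, the number of rounds needed by linear-span algorithms with worst-case independent unbiased compressors. We count actual bits, allow all protocols, and obtain an equality.

### B. Proximal methods and quantization

Without compression, our scheme is a randomized proximal method related to Point-SAGA [10] and its refinements [11], [12]. The contraction rate in [12] agrees with ours to first order when $\kappa\gg n\gg1$. Compressing differences from a stored vector goes back to DIANA [13]. No and Weissman [14] showed that sending the index of the largest coordinate is optimal at vanishing rate, and our compressor applies their idea in blocks.

### C. Interactive source coding

Exact rates that require unboundedly many messages are known for Boolean functions such as AND [15], [16]. The cost formula (P3) below has the form of the sequential Gaussian rate–distortion function [17]. Our converse uses a clean-up step similar to one of Girish, Sinha, Tal and Wu [18]. Lemma 4 can be read as a version of Voiculescu's asymptotic freeness [19] that survives conditioning on a transcript.

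## III. The Optimal Rate

Write

$$R(D)=\frac\Gamma2\log_2\frac1D,\qquad \theta=\frac{\Gamma-n+1}{2\Gamma-n}\in\left[\frac1n,\frac12\right].$$

**Theorem 1.** *For all $n\ge2$, $\kappa>1$ and $0<D<1$,*

$$\lim_{d\to\infty}\frac{B_d(D)}d=R(D).$$

*If only the minimizer is required, then*

$$R(D)-\frac\Gamma2\log_2\frac1\theta\ \le\ \liminf_{d\to\infty}\frac{B_d^x(D)}d\ \le\ \limsup_{d\to\infty}\frac{B^x_d(D)}d\ \le\ R(D).$$

The lower bounds follow from Theorem 2 and the upper bounds from Theorem 3.

*Remark 1.* Finding $x^*$ to accuracy $\epsilon$ therefore takes $\Gamma\log_2(1/\epsilon)+O_{n,\kappa}(1)$ bits per coordinate. If $\Gamma\ge2n$, then $\theta\ge1/3$, and the two bounds on $B_d^x$ differ by less than the cost of halving $\epsilon$.

### A. A change of variables

Both halves of the proof use the same parameters. Put $m=n-1$. For $h>0$, define

$$t(\lambda)=\frac{h-\lambda}{\lambda+mh},\qquad a=t(\mu)+t(L),\qquad \sigma^2=-t(\mu)\,t(L),\qquad \rho=m\sigma^2 .$$

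For $q=(q_1,\dots,q_n)\in(\mathbb R^d)^n$, define

$$x(q)=\sum_iq_i,\qquad g_i(q)=h\,(x(q)-nq_i),\qquad w(q)=\left(x(q),\frac{g_1(q)}{\sqrt{n\mu L}},\dots,\frac{g_n(q)}{\sqrt{n\mu L}}\right).$$

Then $w^*=w(q^*)$, where $q_i^*=(hx^*-\nabla f_i(x^*))/(nh)$.

**Lemma 1.** *There is $h\in(\mu,L)$ for which*

$$1-\rho=\frac n\Gamma,\qquad a(1+\rho)=-2(n-2)\sigma^2,\tag{1}$$

*and, for every $q$,*

$$V(q):=\sum_i\|q_i\|^2-a\sum_{i<j}\langle q_i,q_j\rangle=\theta\,\|w(q)\|^2.\tag{2}$$

The proof is in Appendix A. We fix this $h$ from now on. Note that $0<\sigma^2\le\rho<1$ and $|t(\mu)|,|t(L)|<1$.

### B. Lower bound

We say that a protocol *succeeds* if $\|\hat w-w^*\|^2\le D$ or $\|\hat x-x^*\|^2\le\theta D$.

**Theorem 2.** *Let $0<D<1$ and $R<R(D)$. There are distributions on quadratic instances with $\|w^*\|\le1$ under which every sequence of $Rd$-bit protocols succeeds with probability tending to $0$.*

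Expected distortion $D$ implies distortion at most $D'$ with probability at least $1-D/D'$, for any $D'>D$. Thus Theorem 2 gives both lower bounds of Theorem 1.

**The hard instance.** Let $P_1,\dots,P_n$ be independent, uniformly random orthogonal projections of rank $\lfloor d\,t(\mu)/(t(\mu)-t(L))\rfloor$. Put $A_i=\mu I+(L-\mu)P_i$ and $T_i=t(A_i)$. Then

$$T_i^2=aT_i+\sigma^2I,\qquad \|T_i\|\le1,\qquad |\operatorname{tr}T_i|\le2.\tag{3}$$

Choose $\nu\in(D,1)$, put $e_0=\theta\nu/\Gamma$, and fix a vector $b$ with $\sigma^2\|b\|^2=e_0$. Client $i$ receives

$$f_i(x)=\tfrac12\langle x+b,A_i(x+b)\rangle-h\langle b,x\rangle .$$

Here $q_i^*=(hI-A_i)(x^*+b)/(nh)$. Since $\sum_jq_j^*=x^*$, we obtain

$$q_i^*=T_ip_i,\qquad\text{where } p_i=b+\sum_{j\ne i}q^*_j.\tag{4}$$

Informally, client $i$ can evaluate (4) at the public estimate of $p_i$. The result differs from the public estimate of $q_i^*$ by a residual of some energy $e_i$. When the client delivers energy $\gamma$ from this residual, every other residual grows by $\sigma^2\gamma$. The next proposition shows that all protocols obey this rule.

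**Proposition 1.** *For the hard instance, $\|w^*\|^2\to\nu$ in probability. Suppose that, for infinitely many $d$, a deterministic $Rd$-bit protocol succeeds with probability at least $p_0>0$. Then for every $\eta>0$ there are an integer $K$ and numbers $e_{i,k}>0$ and $\gamma_{i,k}\ge0$ with the following properties, where $v_{i,k}=\sigma^2\sum_{j\ne i}\gamma_{j,k}$.*

- **(P1)** $e_{i,k}=e_{i,k-1}+v_{i,k}-\gamma_{i,k}$ *for* $1\le k\le K$.
- **(P2)** $e_{i,0}=e_0$ *for all $i$, and* $\frac1n\sum_ie_{i,K}\le e_0D/\nu$.
- **(P3)** $\displaystyle\sum_{i=1}^n\sum_{k=1}^K\ln\frac{e_{i,k-1}+v_{i,k}}{e_{i,k}}\le2R\ln2$.
- **(P4)** *For each $k$, at most one $i$ has $\gamma_{i,k}>\eta$.*

*If the protocols use at most $M$ messages, the same holds with $K=M$ and $\eta=0$.*

The proof is in Appendix B. To bound the cost of such a recursion, define for $e\in(0,\infty)^n$

$$\Phi(e)=\alpha\ln\Big(\frac1n\sum_ie_i\Big)+\frac{1-\alpha}n\sum_i\ln e_i,\qquad \alpha=\frac{n\sigma^2}{1+\sigma^2}\in(0,1).$$

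Let $\Delta_i\in\mathbb R^n$ have entry $-1$ in position $i$ and $\sigma^2$ elsewhere.

**Lemma 2.** *With $s=e_i/\sum_je_j$, we have*

$$-\Gamma e_i\langle\nabla\Phi(e),\Delta_i\rangle\le1-\frac{\sigma^2}2(ns-1)^2 .$$

*Proof.* Since $1-\alpha=(1-\rho)/(1+\sigma^2)$ and $\Gamma(1-\rho)=n$, the left side equals

$$\frac1{1+\sigma^2}\Big(1+\sigma^2n^2s-\sigma^2\sum_{j\ne i}\frac{e_i}{e_j}\Big).$$

By Cauchy–Schwarz,

$$\sum_{j\ne i}\frac{e_i}{e_j}\ge\frac{m^2s}{1-s}=n^2s-1+\frac{(ns-1)^2}{1-s}.$$

Substitute this and use $(1+\sigma^2)(1-s)\le2$. ∎

*Proof of Theorem 2.* Choose $\nu$ with $R<\frac\Gamma2\log_2(\nu/D)$. Condition the hard instance on $\|w^*\|\le1$, an event of probability $1-o(1)$. If the success probability does not tend to zero, we can fix the randomness of the protocols and apply Proposition 1.

Every term in (P3) is nonnegative, so $e_{i,k}\ge e_{\min}:=4^{-R}e_0$. Summing (P1) gives $(1-\rho)\sum_{i,k}\gamma_{i,k}\le ne_0$, that is, $\sum_{i,k}\gamma_{i,k}\le\Gamma e_0$.

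Let $\Phi_k=\Phi(e_{1,k},\dots,e_{n,k})$. Step $k$ moves the argument by $\sum_i\gamma_{i,k}\Delta_i$. Integrating Lemma 2 along this segment gives

$$\Gamma(\Phi_{k-1}-\Phi_k)\le\sum_i\int_0^1\frac{\gamma_{i,k}\,dy}{e_{i,k-1}+yv_{i,k}-y\gamma_{i,k}}\le\sum_i\left(\ln\frac{e_{i,k-1}+v_{i,k}}{e_{i,k}}+\frac{\gamma_{i,k}v_{i,k}}{e_{\min}^2}\right).$$

For the last inequality, replace $yv_{i,k}$ by $v_{i,k}$ in the denominator. This changes the integrand by at most $\gamma_{i,k}v_{i,k}/e_{\min}^2$.

By (P4), $\sum_i\gamma_{i,k}v_{i,k}\le2n\eta\sum_i\gamma_{i,k}$. By (P2) and the AM–GM inequality, $\Phi_0-\Phi_K\ge\ln(\nu/D)$. Summing over $k$ therefore yields

$$\Gamma\ln\frac\nu D\le2R\ln2+\frac{2n\Gamma e_0}{e_{\min}^2}\,\eta .$$

Letting $\eta\to0$ contradicts the choice of $\nu$. ∎

### C. Block Maximum Proximal Scheme (BMPS)

We first describe the compressor. Fix a block length $\ell$ and take $J=\lfloor d/\ell\rfloor$ disjoint blocks of coordinates. To compress $v$, draw a fresh uniformly random orthogonal matrix $O$ from the shared randomness. For each block of $Ov$, send the position and sign of the entry of largest absolute value. Also send an unbiased random rounding $\hat r$ of $\|v\|$ to an adjacent multiple of $1/d$.

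Let $c$ be the unit vector with entries $\pm J^{-1/2}$ at the transmitted positions, with the transmitted signs. The decoded vector is

$$\mathcal Q(v)=\sqrt\delta\;\hat r\,O^\top c,\qquad \sqrt\delta=\frac{\sqrt J\,M_\ell}{\mathbb E\|G\|},$$

where $G\sim\mathcal N(0,I_d)$ and $M_\ell=\mathbb E\max_{j\le\ell}|G_j|$.

**Lemma 3.** *We have $JM_\ell^2/d\le\delta\le1$, and*

$$\mathbb E\,\mathcal Q(v)=\delta v,\qquad \mathbb E\|\mathcal Q(v)\|^2\le\delta\,(\|v\|^2+d^{-2}).$$

*Proof.* The moment claims are trivial for $v=0$, so let $v\ne0$. The direction of $Ov$ is distributed as $G/\|G\|$, which is independent of $\|G\|$. Hence $\mathbb E\langle c,Ov\rangle=\sqrt\delta\,\|v\|$, and in particular $\delta\le1$. The law of $O^\top c$ is invariant under orthogonal maps fixing $v$, so $\mathbb E\,O^\top c=\sqrt\delta\,v/\|v\|$. The claims now follow from $\mathbb E\hat r=\|v\|$, $\mathbb E\hat r^2\le\|v\|^2+d^{-2}$ and $\mathbb E\|G\|\le\sqrt d$. ∎

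Up to the rounding term, $\mathcal Q$ is a $\delta$-compressor with $\delta\approx2\ln\ell/\ell$.

---

**Algorithm 1: BMPS**

**Input:** block length $\ell$ and number of steps $N$.

**Initialization:** public vectors $q_1=\dots=q_n=0$.

Repeat $N$ times:

1. Choose a client $i$ uniformly at random, and let $p=\sum_{j\ne i}q_j$.
2. Client $i$ computes $u=\arg\min_y\big\{f_i(y)+\frac{mh}2\|y\|^2-nh\langle p,y\rangle\big\}$.
3. Client $i$ compresses and sends $v=u-x(q)$.
4. Everyone sets $q_i\leftarrow q_i+\mathcal Q(v)$.

**Output:** $\hat w=w(q)$ and $\hat x=x(q)$.

---

**Theorem 3.** *Let $N=\lceil\frac\Gamma\delta\ln\frac1D\rceil+1$. For fixed $\ell$ and all large $d$, BMPS achieves $\mathbb E\|\hat w-w^*\|^2\le D$ on every instance with $\|w^*\|\le1$. It uses at most $R_\ell\,d+O(\log d)$ bits, where $R_\ell\to R(D)$ as $\ell\to\infty$.*

*Proof.* Consider one step. Put $z=q-q^*$ and $s_i=\sum_{j\ne i}z_j$. Let $\tilde z_i=z_i+v$ be the error that an uncompressed update by client $i$ would leave. Then $u-x^*=\tilde z_i+s_i$.

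The optimality condition for $u$ and the definition of $q^*$ give

$$g:=\nabla f_i(u)-\nabla f_i(x^*)=nhs_i-mh(u-x^*).$$

Hence $g-\lambda(u-x^*)=-(\lambda+mh)(\tilde z_i-t(\lambda)s_i)$ for $\lambda\in\{\mu,L\}$. Smoothness and strong convexity imply $\langle g-\mu(u-x^*),\,g-L(u-x^*)\rangle\le0$ [21, Theorem 2.1.12]. This inequality becomes

$$\|\tilde z_i\|^2-a\langle\tilde z_i,s_i\rangle\le\sigma^2\|s_i\|^2.\tag{5}$$

As a function of $z_i$, the form $V(z)$ equals $\|z_i\|^2-a\langle z_i,s_i\rangle$ plus a constant. By Lemma 3, adding $\mathcal Q(v)$ to $z_i$ changes $V$ in expectation by at most $\delta$ times the change caused by adding $v$, plus $\delta d^{-2}$. By (5), the change caused by adding $v$ is at most

$$\sigma^2\|s_i\|^2-\|z_i\|^2+a\langle z_i,s_i\rangle .$$

By (1), the sum of these quantities over $i$ is

$$-(1-\rho)\sum_i\|z_i\|^2+2\big((n-2)\sigma^2+a\big)\sum_{i<j}\langle z_i,z_j\rangle=-\frac n\Gamma V(z).$$

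The error $z^+$ after the step thus satisfies $\mathbb E V(z^+)\le(1-\delta/\Gamma)V(z)+\delta d^{-2}$. Iterating and using (2),

$$\mathbb E\|\hat w-w^*\|^2\le\Big(1-\frac\delta\Gamma\Big)^N+\frac\Gamma{\theta d^2}\le\Big(1-\frac\delta\Gamma\Big)D+\frac\Gamma{\theta d^2}.$$

For fixed $\ell$, the number $\delta$ is bounded away from zero. The right side is therefore at most $D$ for large $d$, and $N$ is bounded in $d$.

By (5) and $\|\mathcal Q(v)\|\le\|v\|+1$, all vectors in the algorithm have norms bounded independently of $d$. Each step thus costs $J\log_2(2\ell)+O(\log d)$ bits. Using $\delta\ge JM_\ell^2/d$, we may take

$$R_\ell=\Gamma\ln\frac1D\cdot\frac{\log_2(2\ell)}{M_\ell^2}+\frac{2\log_2(2\ell)}\ell .$$

Since $M_\ell^2\sim2\ln\ell$, this tends to $R(D)$. ∎

*Remark 2.* In this proof, a compressed message acts like an exact vector that is delivered with probability $\delta$. In the high distortion limit, one such delivery costs $d/(2\ln2)\approx0.72\,d$ bits on average. BMPS needs $\Gamma\ln(1/D)$ deliveries.

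## IV. Necessity of High Distortion

BMPS approaches $R(D)$ by sending more and more messages of smaller and smaller rate. Every protocol that approaches $R(D)$ must do the same.

**Theorem 4.** *Fix $M$. Suppose that for infinitely many $d$ some $Rd$-bit protocol with at most $M$ messages achieves $\mathbb E\|\hat w-w^*\|^2\le D$ whenever $\|w^*\|\le1$. Then*

$$R\ge R(D)\left(1+\frac{\sigma^2}8\tanh^2\frac{R(D)}{12M}\right).$$

*Proof.* Take $D<D'<\nu<1$. By Markov's inequality, Proposition 1 applies at level $D'$ with $K=M$ and $\eta=0$.

Step $k$ moves $e$ along a single direction $\Delta_i$. Its contribution to (P3) is $c_k=\ln(e_{i,k-1}/e_{i,k})$. Parametrize the step by $y\in[0,c_k]$, with $e_i=e_{i,k-1}\exp(-y)$.

The quantity $\phi=\ln(me_i/\sum_{j\ne i}e_j)$ decreases in $y$ at rate at least one. Hence $|\phi|\ge c_k/4$ on at least half of the interval. Moreover,

$$|ns-1|=\frac{m\,|\exp\phi-1|}{m+\exp\phi}\ge\tanh\frac{|\phi|}2.$$

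Integrating Lemma 2 gives

$$\Gamma(\Phi_{k-1}-\Phi_k)\le c_k-\frac{\sigma^2}4c_k\tanh^2\frac{c_k}8 .$$

The left sides sum to at least $H=\Gamma\ln(\nu/D')$, so $\sum_kc_k\ge H$. The terms with $c_k\ge H/(2M)$ therefore sum to at least $H/2$. By (P3),

$$2R\ln2\ge\sum_kc_k\ge H\left(1+\frac{\sigma^2}8\tanh^2\frac H{16M}\right).$$

Let $D'\to D$ and $\nu\to1$. Then $H\to2R(D)\ln2$, and $(\ln2)/8\ge1/12$. ∎

*Remark 3.* Suppose the rate is within a factor $1+\beta$ of $R(D)$, with $\beta\le\sigma^2/32$. Then the number of bits per coordinate per message is $R/M=O(\sqrt\beta/\sigma)$. Thus optimality forces the protocol into the regime studied in [1].

## V. Conclusion

The primal–dual solution of a distributed strongly convex problem has rate–distortion function $\frac\Gamma2\log_2\frac1D$. High distortion compression is both sufficient and necessary to approach it.

Our results are asymptotic in $d$ and do not charge for the server's broadcasts. When only $x^*$ is required, the additive constant in Theorem 1 remains undetermined. The scheme uses randomness, and we do not know the exact rate for deterministic protocols.

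## Appendix A: Proof of Lemma 1

For every $h>0$, expanding the definition of $\rho$ gives

$$\frac n{1-\rho}=\frac{\mu L+m(\mu+L)h+m^2h^2}{\mu L+mh^2}.$$

This is the Rayleigh quotient, at the vector $(\sqrt{\mu L},\sqrt m\,h)$, of the matrix

$$\begin{pmatrix}1&c\\c&m\end{pmatrix},\qquad c=\frac{\sqrt m\,(\kappa+1)}{2\sqrt\kappa}.$$

The top eigenvalue is $\Gamma$, and it has a positive eigenvector. Choose the corresponding $h$. The first identity in (1) follows, and the eigenvector equations give

$$mh^2=\mu L\,\frac{\Gamma-1}{\Gamma-m}.\tag{6}$$

Since $\Gamma>n$, we have $\rho>0$, so $h\in(\mu,L)$.

This $h$ maximizes $\sigma^2$. We have $nh\,\partial_ht=(1+t)(1-mt)$, so the condition $\partial_h\ln\sigma^2=0$ reads

$$0=\sum_{\lambda\in\{\mu,L\}}\Big(\frac1{t(\lambda)}+1-m-m\,t(\lambda)\Big)=-\frac a{\sigma^2}-2(n-2)-ma .$$

This is the second identity in (1).

For (2), write $x=x(q)$ and $g_i=g_i(q)$. Then

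$$V(q)=\Big(1+\frac a2\Big)\sum_i\|q_i\|^2-\frac a2\|x\|^2,\qquad \sum_i\|q_i\|^2=\frac{\|x\|^2}n+\frac{\sum_i\|g_i\|^2}{n^2h^2}.$$

By (1), $1+\frac a2=\frac{n(\Gamma-1)}{m(2\Gamma-n)}$. The coefficient of $\|x\|^2$ in $V$ is therefore $1-\frac mn(1+\frac a2)=\theta$. By (6), the coefficient of $\sum_i\|g_i\|^2$ is $\theta/(n\mu L)$. ∎

## Appendix B: Proof of Proposition 1

We write $X\simeq Y$ if $\|X-Y\|\to0$ in probability, and $o_P(1)$ for a quantity that is $\simeq0$. "Bounded" means bounded by a constant independent of $d$, and $C$ denotes such constants. For bounded variables, the relation $\simeq$ is preserved by conditional expectation. The vectors $q_i^*$, $p_i$ and $w^*$ are bounded. After projecting onto a ball, we may assume that the output is bounded too.

We use concentration on $SO(d)$ [20, Theorem 5.17]. If $F$ is $\Lambda$-Lipschitz in the Frobenius norm, then $\Pr(F\ge\mathbb EF+y)\le\exp(-c(d-2)y^2/\Lambda^2)$ for an absolute constant $c>0$. Integrating this bound gives, for every event $E$ of positive probability,

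$$\mathbb E[F\mid E]\le\mathbb EF+C\Lambda\sqrt{\frac{1+\ln(1/\Pr E)}d}.\tag{7}$$

### Step 1: Cleaning the protocol

Each node of a deterministic protocol tree is a product event $E=E_1\times\dots\times E_n$. The matrices $T_i$ are therefore independent given the node. Put $\bar T_i=\mathbb E[T_i\mid E]$ and $N_i=T_i-\bar T_i$. Along the protocol, $\bar T_i$ is a martingale that changes only when client $i$ writes.

By (3), $\|\mathbb ET_i\|_F\le2/\sqrt d$. Applying (7) to $\operatorname{tr}(\bar T_iT_i)/\|\bar T_i\|_F$ gives $\|\bar T_i\|_F^2\le C(1+\ln(1/\Pr E))/d$. The entropy of a transcript is at most its maximal length. So at the end of any protocol with at most $(R+1)d$ bits,

$$\sum_i\mathbb E\|\bar T_i\|_F^2\le C.\tag{8}$$

By the martingale property, (8) also holds at every stopping time.

Call a node *clean* if

$$\mathbb E\big[\,|\langle u,N_iv\rangle|\;\big|\;E\big]\le d^{-1/4}\quad\text{for all }i\text{ and all unit vectors }u,v.$$

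By concentration, the root is clean for large $d$.

We now add extra bits to the protocol. After client $i$ writes an original bit, and as long as the condition fails for $i$, the client takes a publicly determined violating pair $(u,v)$ and writes the sign of $\langle u,N_iv\rangle$. We allow at most $d^{3/4}$ extra bits in total. The original protocol ignores them.

Each extra bit gives $\bar T_i$ an increment whose squared Frobenius norm has conditional mean at least $d^{-1/2}$. By (8) and the orthogonality of martingale increments, the expected number of extra bits is $O(\sqrt d)$. The allowance is thus exhausted with probability $o(1)$.

A *checkpoint* is the root, or the node reached after an original bit and the extra bits that follow it. With probability $1-o(1)$, all visited checkpoints are clean. Only one client writes between consecutive checkpoints.

In Steps 2 and 3, $\tau$ is a stopping time that stops at a checkpoint, and $\bar T_i$ and $N_i$ are evaluated at $\tau$. A vector is *public* if it is determined by the transcript $\mathcal F_\tau$.

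### Step 2: Alternating products cannot be predicted

A *string* is a sequence $\mathbf i=(i_0,\dots,i_k)$ of clients in which consecutive entries differ. Its length does not depend on $d$.

**Lemma 4.** *Let $\mathbf i$ be a string and $v$ a bounded public vector. Put $y_0=N_{i_0}v$ and $y_l=T_{i_l}y_{l-1}$. Then $\langle u,y_k\rangle\simeq0$ for every bounded $u$ determined by $\mathcal F_\tau$, $y_0,\dots,y_{k-1}$ and $(T_j)_{j\ne i_k}$.*

*Proof.* For $k=0$, this follows from cleanliness and conditional independence. Let $k\ge1$ and $i=i_k$, and assume the claim for $k-1$.

Fix the node $E$. Then $v$ and $\bar T_{i_0}$ are constants, and the $y_l$ are defined on the whole probability space. Let $\mathcal H$ be generated by $y_0,\dots,y_{k-2}$, with $\mathcal H$ trivial if $k=1$. It records $k-1$ adaptive matrix–vector queries, so the matrices are independent given $\mathcal H$.

The queries to $T_i$ and their answers span a subspace $S$ of dimension at most $2k$. By (3), $S$ is invariant under $T_i$. Given $\mathcal H$, the matrix $T_i$ is known on $S$. On $S^\perp$, rotation invariance makes it a uniformly rotated copy of a fixed matrix with trace $O(k)$.

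Conditioning also on $E$ preserves independence and conditions $T_i$ on $E_i$. With probability at least $1-2\exp(-d)$, the realized pair $(E,\mathcal H)$ satisfies

$$\Pr E\ge2^{-(R+1)d}\exp(-d)\qquad\text{and}\qquad\Pr(E\mid\mathcal H)\ge\exp(-d)\Pr E.$$

In that case $\Pr(E_i\mid\mathcal H)\ge\exp(-Cd)$.

Given $(E,\mathcal H)$, the pair $(u,y_{k-1})$ is a function of $(T_j)_{j\ne i}$, so it is independent of $T_i$. Let $\mathbb E'$ denote expectation over its conditional law, and put

$$\varepsilon=\|\mathbb E'\,y_{k-1}y_{k-1}^\top\|,\qquad F(T)=\mathbb E'\,|\langle u,Ty_{k-1}\rangle|.$$

The induction hypothesis, applied to a top eigenvector, gives $\varepsilon\simeq0$. The function $F$ is $C\sqrt\varepsilon$-Lipschitz, because $\mathbb E'\|(T-T')y_{k-1}\|^2\le\varepsilon\|T-T'\|_F^2$.

Under the law of $T_i$ given $\mathcal H$ alone, the mean of $F$ is at most $C(\sqrt\varepsilon+d^{-1/2})$. Indeed, the component of $y_{k-1}$ in $S$ contributes at most $C\sqrt{2k\varepsilon}$, and the uniformly rotated part contributes $O(d^{-1/2})$. Applying (7) on $SO(S^\perp)$ with the event $E_i$ gives

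$$\mathbb E\big[\,|\langle u,y_k\rangle|\;\big|\;E,\mathcal H\big]\le C(\sqrt\varepsilon+d^{-1/2})\simeq0 .\qquad\blacksquare$$

Now fix bounded public vectors $v_1,\dots,v_n$. For each string, put $y_{\mathbf i}=T_{i_k}\cdots T_{i_1}N_{i_0}v_{i_0}$. We claim that

$$\langle y_{\mathbf i},y_{\mathbf j}\rangle\simeq\mathbf 1_{\{\mathbf i=\mathbf j\}}\,\sigma^{2k}\,\|N_{i_0}v_{i_0}\|^2.\tag{9}$$

Let $\mathbf j=(j_0,\dots,j_l)$. We use induction on $k+l$. The case $\mathbf i=\mathbf j=(i)$ is trivial, and three cases remain.

- Suppose $i_k\ne j_l$. The inner product equals $\langle T_{j_1}\cdots T_{j_l}y_{\mathbf i},N_{j_0}v_{j_0}\rangle$. The string $(i_0,\dots,i_k,j_l,\dots,j_1)$ does not end in $j_0$, so Lemma 4 applies.
- Suppose both strings end in $i$ and exactly one has length one. The inner product has the form $\langle T_iN_iv_i,y'\rangle$, where the string of $y'$ does not end in $i$. Lemma 4 applies again.
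- Suppose both strings end in $i$ and both are longer. By (3), the inner product is $\langle T_iy',T_iy''\rangle=a\langle y',T_iy''\rangle+\sigma^2\langle y',y''\rangle$. The first term falls under the first case, and the second under the induction hypothesis.

### Step 3: The error at a checkpoint

Define the conditional means $\hat q_i=\mathbb E[q_i^*\mid\mathcal F_\tau]$ and $\hat p_i=\mathbb E[p_i\mid\mathcal F_\tau]$. Put

$$z_i=q_i^*-\hat q_i,\qquad s_i=p_i-\hat p_i=\sum_{j\ne i}z_j,\qquad r_i=T_i\hat p_i-\hat q_i .$$

By (4), $z_i=r_i+T_is_i$.

**Lemma 5.** *The following relations hold.*

- **(a)** $\hat q_i\simeq\bar T_i\hat p_i$.
- **(b)** $\langle u,z_j\rangle\simeq0$ *for every bounded $u$ determined by $\mathcal F_\tau$ and $(T_l)_{l\ne j}$.*
- **(c)** $\langle z_i,z_j\rangle\simeq0$ *for $i\ne j$, and* $\langle s_i,T_is_i\rangle\simeq0$.
- **(d)** $\|z_i\|^2\simeq\|r_i\|^2+\sigma^2\sum_{j\ne i}\|z_j\|^2$.

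*Proof.* Define an operator on $(\mathbb R^d)^n$ by $(\mathcal T\zeta)_i=T_i\sum_{j\ne i}\zeta_j$. If $\zeta-\mathcal T\zeta=y$, then

$$nh\,\zeta_i=(hI-A_i)\,x(\zeta)+(A_i+mhI)y_i .$$

Summing over $i$ gives $\sum_iA_i\,x(\zeta)=\sum_i(A_i+mhI)y_i$. Since $\mu I\preceq A_i\preceq LI$, we obtain $\|(I-\mathcal T)^{-1}\|\le C$.

Let $y=(N_iv_i)_i$ with the $v_i$ bounded and public. Block $i$ of $\mathcal T^ky$ is the sum of $y_{\mathbf i}$ over the strings of length $k+1$ that end in $i$. By (9), $\|\mathcal T^ky\|^2\simeq\rho^k\|y\|^2$. Thus, whenever $\zeta-\mathcal T\zeta\simeq y$, we have for every fixed $k_0$

$$\Big\|\zeta-\sum_{k<k_0}\mathcal T^ky\Big\|\le C\rho^{k_0/2}+o_P(1),\tag{10}$$

with $C$ independent of $k_0$. We use (10) by letting $d\to\infty$ first and $k_0\to\infty$ afterwards.

For (a), note that $q^*-\mathcal Tq^*=(T_ib)_i$ and that $\|\bar T_i\|\le2/d$ at the root. Apply (10) at the root. It approximates $p_i$ by the sum of $b$ and finitely many vectors $T_{j_l}\cdots T_{j_0}b$, indexed by strings with $j_l\ne i$. If $u$ is bounded and public at time $\tau$, Lemma 4 gives $\langle u,N_ib\rangle\simeq0$ and

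$$\langle u,N_iT_{j_l}\cdots T_{j_0}b\rangle=\langle T_{j_0}\cdots T_{j_l}N_iu,\,b\rangle\simeq0 .$$

Hence $\langle u,N_ip_i\rangle\simeq0$. Choose $u=\mathbb E[N_ip_i\mid\mathcal F_\tau]=\hat q_i-\bar T_i\hat p_i$ and take conditional expectations. This gives $\|u\|^2\simeq0$, which is (a).

By (a), $z-\mathcal Tz=r\simeq(N_i\hat p_i)_i$. So (10), with $v_i=\hat p_i$, approximates $z_j$ by a sum of vectors $y_{\mathbf i}$ whose strings end in $j$. Part (b) now follows from Lemma 4. Part (c) follows from (9), since the strings of $s_i$ do not end in $i$, while those of $T_is_i$ do.

For (d), expand $\|r_i+T_is_i\|^2$. The cross term $\langle T_ir_i,s_i\rangle$ is $\simeq0$ by (b). By (3) and (c), $\|T_is_i\|^2\simeq\sigma^2\sum_{j\ne i}\|z_j\|^2$. ∎

Summing (d) over $i$ and using (c), (1) and (2), we get

$$\|x(z)\|^2\simeq\theta\|w(z)\|^2\simeq\sum_i\|z_i\|^2\simeq\frac\Gamma n\sum_i\|r_i\|^2.\tag{11}$$

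At the root, (a) gives $\hat q_i\simeq0$, so $\hat p_i\simeq b$. Then $\|r_i\|^2\simeq\|T_ib\|^2\simeq e_0$, and (11) gives $\|w^*\|^2\simeq\Gamma e_0/\theta=\nu$. This proves the first assertion of the proposition.

### Step 4: Dividing the protocol into epochs

Let $\tau_0$ be the root. Let $\tau_k$ be the first checkpoint after $\tau_{k-1}$ at which

$$\sum_j\|\bar T_j-\bar T_j(\tau_{k-1})\|_F^2\ge\eta',$$

or the end of the protocol if there is none. Here $\eta'=\eta/C_0$, where $C_0$ bounds every $\|p_j\|^2$. By (8), the protocol is unfinished at $\tau_K$ with probability at most $C/(K\eta')$. Fix $K$ so that this is at most $p_0/2$.

If the protocol has at most $M$ messages, instead take $K=M$ and $\eta'=0$, and let $\tau_k$ be the checkpoint that ends the $k$-th message, or the end of the protocol if it stops earlier. This is a stopping time because the transcript determines the next writer.

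A second subscript $k$ denotes values at $\tau_k$. Define the random variables

$$e_{i,k}=\|r_{i,k}\|^2,\qquad\gamma_{i,k}=\|\hat q_{i,k}-\hat q_{i,k-1}\|^2,$$

and the vectors

$$\xi_{i,0}=\hat p_{i,0},\qquad \xi_{i,k}=\hat p_{i,k}-\hat p_{i,k-1}=s_{i,k-1}-s_{i,k}.$$

We check (P1), (P2) and (P4) up to $o_P(1)$ errors.

*Property (P1).* The vector $z_{i,k-1}-z_{i,k}$ is public at $\tau_k$. By Lemma 5(b), $\gamma_{i,k}\simeq\|z_{i,k-1}\|^2-\|z_{i,k}\|^2$. Subtracting Lemma 5(d) at the two times gives (P1).

*Property (P2).* We have already seen that $e_{i,0}\simeq e_0$. Suppose the protocol has finished at $\tau_K$. Then $w^*-\hat w$ is $w(z)$ plus a bounded public vector. By Lemma 5(b), $\|w^*-\hat w\|^2\ge\|w(z)\|^2-o_P(1)$, and likewise $\|x^*-\hat x\|^2\ge\|x(z)\|^2-o_P(1)$. On success, (11) gives

$$\frac1n\sum_ie_{i,K}\le\frac{\theta D}\Gamma+o_P(1)=\frac{e_0D}\nu+o_P(1).$$

*Property (P4).* Lemma 5(b), applied at both $\tau_{k-1}$ and $\tau_k$, gives for $k\ge1$

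$$\langle u,\xi_{i,k}\rangle\simeq0\quad\text{for every bounded }u\text{ determined by }\mathcal F_{\tau_{k-1}}\text{ and }T_i.\tag{12}$$

In particular, $\|\mathbb E[\xi_{i,k}\xi_{i,k}^\top\mid\mathcal F_{\tau_{k-1}}]\|\simeq0$. With (8), this implies $\bar T_{i,k-1}\xi_{i,k}\simeq0$. Lemma 5(a) then gives

$$\hat q_{i,k}-\hat q_{i,k-1}\simeq(\bar T_{i,k}-\bar T_{i,k-1})\,\hat p_{i,k}.$$

For every client except the last writer of the epoch, $\|\bar T_{i,k}-\bar T_{i,k-1}\|_F^2\le\eta'$. For these clients, $\gamma_{i,k}\le\eta+o_P(1)$.

We need three more relations for Step 5. Fix $i$ and drop it from the notation, and put $v_0=e_0$. Then

$$\sigma^2\langle\xi_k,\xi_l\rangle\simeq v_k\mathbf 1_{\{k=l\}},\qquad\langle\xi_k,T\xi_l\rangle\simeq0,\qquad\langle T\xi_k,r_{k-1}\rangle\simeq0,\tag{13}$$

where the last relation is for $k\ge1$. That relation and the cases $k\ne l$ follow from (12). The case $k=l=0$ follows from $\xi_0\simeq b$. For $k=l\ge1$, write $s_{k-1}=\xi_k+s_k$. By Lemma 5(b), both $\xi_k$ and $T\xi_k$ are asymptotically orthogonal to $s_k$. Hence

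$$\|\xi_k\|^2\simeq\|s_{k-1}\|^2-\|s_k\|^2,\qquad \langle\xi_k,T\xi_k\rangle\simeq\langle s_{k-1},Ts_{k-1}\rangle-\langle s_k,Ts_k\rangle,$$

and Lemma 5(c) gives the claim.

### Step 5: Counting transcripts

Only finitely many relations have been used. So with probability at least $p_0/3$, the protocol succeeds, it finishes by $\tau_K$, and all the relations hold within a deterministic error $o(1)$.

Partition the bounded range of $(e_{i,k},\gamma_{i,k})_{i,k}$ into cubes of side $1/d$. Keep the cube that is most likely on this event, and pass to a subsequence along which these cubes converge. We obtain events $\mathcal G_d$ of probability $d^{-O(1)}$ on which the variables converge uniformly to constants. From now on, $e_{i,k}$ and $\gamma_{i,k}$ denote these constants. They satisfy (P1), (P2) and (P4). It remains to prove (P3) and that $e_{i,k}>0$.

Fix a complete transcript that occurs on $\mathcal G_d$, and fix a client $i$, again dropped from the notation. The transcript determines every $\xi_k$ and $\hat q_k$. On $\mathcal G_d$, the matrix $T_i$ lies in the set $U_i$ of matrices $T$ that satisfy (13) and $\|r_k\|^2=e_k$ within the $o(1)$ error, where

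$$r_k=\sum_{l\le k}T\xi_l-\hat q_k.$$

Let $\mathcal J=\{k:v_k>0\}$, which contains $0$. We claim that under the prior, uniformly over these transcripts,

$$\Pr(T_i\in U_i)\le(\Lambda_i+o(1))^{d/2},\qquad\Lambda_i=\frac{e_K}{e_0}\prod_{k\in\mathcal J\setminus\{0\}}\frac{e_{k-1}}{e_{k-1}+v_k}.\tag{14}$$

Let $W$ be the orthogonal complement of $\{\xi_k:k\in\mathcal J\}$, and let $d'=\dim W=d-O(1)$. Project the vectors $T\xi_k$, $k\in\mathcal J$, onto $W$ and apply Gram–Schmidt, completing at random in case of degeneracy. By rotation invariance, the result is a uniformly random orthonormal frame $(\psi_k)$ in $W$. For $T\in U_i$, relations (3) and (13) give $T\xi_k=\sqrt{v_k}\,\psi_k+o(1)$ if $k\in\mathcal J$, and $T\xi_k=o(1)$ otherwise.

Let $X_k\sim\mathcal N(0,\frac{v_k}{d'}I_W)$, $k\in\mathcal J$, be independent. Their Gram–Schmidt frame is uniform and independent of their Gram matrix. We may therefore couple them so that their frame is $(\psi_k)$ and their Gram matrix is independent of $T$. Then, given $T$, we have $X_k=\sqrt{v_k}\,\psi_k+o(1)$ for all $k\in\mathcal J$ with probability at least $1/2$.

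Put $Y_k=\sum_{l\le k,\,l\in\mathcal J}X_l$, and let $\hat q'_k$ be the projection of $\hat q_k$ onto $W$. It follows that $\Pr(T_i\in U_i)$ is at most twice the probability that all of the following hold:

$$\|X_k\|^2\ge v_k-o(1)\qquad(k\in\mathcal J),\tag{15}$$

$$\|Y_K-\hat q'_K\|^2\le e_K+o(1),\tag{16}$$

$$\Big\|X_k-\frac{v_k}{e_{k-1}+v_k}(Y_k-\hat q'_{k-1})\Big\|^2\le\frac{v_ke_{k-1}}{e_{k-1}+v_k}+o(1)\qquad(k\in\mathcal J\setminus\{0\}).\tag{17}$$

To see (17), note that the vector in it is, up to $o(1)$, the projection of $(e_{k-1}T\xi_k-v_kr_{k-1})/(e_{k-1}+v_k)$. The two terms are asymptotically orthogonal by (13).

The vectors in (16) and (17) are a volume-preserving affine image of $(X_k)_{k\in\mathcal J}$. Indeed, the linear part is a composition of maps $(Y,X)\mapsto(Y+X,\ X-c(Y+X))$, each of determinant one. A ball of squared radius $\beta$ in $W$ has volume at most $(2\pi\mathrm e\,\beta/d')^{d'/2}$. Under (15), the joint density of the $X_k$ is at most

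$$\exp(o(d))\prod_{k\in\mathcal J}(2\pi\mathrm e\,v_k/d')^{-d'/2}.$$

Multiplying the volume by the density bound proves (14).

The matrices $T_i$ are independent under the prior, and there are at most $2^{Rd+d^{3/4}}$ transcripts. A union bound gives

$$d^{-O(1)}\le\Pr\mathcal G_d\le2^{Rd+d^{3/4}}\prod_i(\Lambda_i+o(1))^{d/2}.$$

Hence $\prod_i\Lambda_i\ge4^{-R}$.

Suppose that some $e_{i,k}$ is zero, and take the largest such $k$ for that $i$. Either $k=K$, or (P1) gives $v_{i,k+1}\ge e_{i,k+1}>0$. In both cases $\Lambda_i=0$, which is impossible. So all $e_{i,k}$ are positive, and telescoping gives

$$\ln\frac1{\Lambda_i}=\sum_{k=1}^K\ln\frac{e_{i,k-1}+v_{i,k}}{e_{i,k}}.$$

Summing over $i$ yields (P3). ∎
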